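# Algorithm-independent communication bounds for QR factorization of rectangular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandwidth cost $(mn^2/P)^{2/3}$ of 3D algorithms for the QR factorization of an $m\times n$ matrix on $P$ processors is known to be optimal only under assumptions on the arithmetic performed. We prove lower bounds that allow unlimited local computation.

Our main result covers all exact algorithms whose messages are twice differentiable functions of local data. If such an algorithm uses $W\le n/16$ words per processor, then matrix multiplication with dimensions $\lceil m/4\rceil$, $\lfloor n/(16W)\rfloor$, $\lfloor n/(16W)\rfloor$ has asymptotic rank at most $P$. For $m=n^k$ with fixed $k>1$ and $m\le P\le mn$, this bound holds even if one $n\times n$ Allreduce is free. In that model a variant of CholeskyQR attains it up to a factor $n^{o(1)}$. Assuming the recently announced values of the rectangular matrix multiplication exponents, the bound becomes $W=\Omega\big((mn/P)\,e^{(\sqrt{\ln P}-\sqrt{\ln m})^2}\big)$ for $P\ge m$.

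On a 3D torus with $m/n\le P\le mn$ and a balanced, unreplicated input, we show unconditionally that some link carries $\Omega((mn^2/P)^{2/3})$ words. This also holds for sufficiently accurate randomized floating-point algorithms. When $n$ is large relative to $Pn/m$, the bound is attained with only $O(mn/P)$ memory per processor.

## I. Introduction

A reduced QR factorization writes $A\in\mathbb R^{m\times n}$, $m\ge n$, as $A=QR$, where $Q$ has orthonormal columns and $R$ is upper-triangular. On a large parallel machine, much of its cost comes from moving data. We ask how much of this movement is required by the problem itself.

Our starting point is the CA-CQR2 algorithm of Hutter and Solomonik [1], a parallelization of CholeskyQR2 [2]. It forms $A^TA$, computes the Cholesky factor $R$ and its inverse, and sets $Q=AR^{-1}$. On a processor grid fitted to the shape of $A$, its bandwidth cost and memory footprint are both $O((mn^2/P)^{2/3})$. They exceed the input size per processor by a factor $q^{1/3}$, where
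$$q=Pn/m .$$

This cost matches the lower bounds for classical matrix multiplication and for QR algorithms of a prescribed form [3]–[5]. Those bounds do not apply to all algorithms, and fast matrix multiplication goes below them [6], [7]. Bounds for fast algorithms likewise fix the computation in advance [8]. A processor that can afford extra arithmetic could encode its data in ways that none of these arguments consider. Information-theoretic arguments [9]–[11] cover such encodings, but on a fully connected network they stop at the size of the local input and output. To our knowledge, no earlier result excludes a QR algorithm with bandwidth cost $O(mn/P)$.

**TABLE I.** Summary of results. Here $m=n^k$, $P=n^\pi$ with $k\le\pi\le k+1$ in the first two rows, where factors $n^{o(1)}$ are omitted. Entries marked (H) use the hypothesis in Section II-C. Theorems 4 and 5 give the conditions for the last row.

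| network | lower bound | upper bound |
|---|---|---|
| fully connected, one free $n\times n$ Allreduce, $k>1$ | $\frac{mn}{P}\,n^{(\sqrt\pi-\sqrt k)^2}$ (H) | $\frac{mn}{P}\,n^{(\sqrt\pi-\sqrt k)^2}$ |
| fully connected | $\frac{mn}{P}\,n^{(\sqrt\pi-\sqrt k)^2}$ (H) | $\frac{mn}{P}\,n^{(2\sqrt\pi-\sqrt{\pi+3k-3})^2/9}$ |
| $d$-dimensional torus, $2\le d\le8$, per link | $n^2/q^{1-1/d}$ | $n^2/q^{1-1/d}$ |

Our main theorem converts a QR algorithm that *communicates* little into a matrix multiplication algorithm that *computes* little, however expensive the local computations of the QR algorithm may be. The conversion is unconditional. When the Gram matrix reduction is free, it loses nothing in the exponent, so it determines the bandwidth exponent of QR in terms of the exponents of matrix multiplication. With the announced values of those exponents, it rules out bandwidth cost $(mn/P)n^{o(1)}$ for every polynomial aspect ratio once $P\ge mn^{\epsilon}$.

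Our second result concerns torus networks, such as the one in Blue Waters used in [1]. In three dimensions, no algorithm can bring the link load below the CA-CQR2 bound, but the extra memory is unnecessary.

We fall short of a complete answer for fully connected networks on which all communication is charged. Our bounds there leave a gap for $P>m$, and we obtain nothing beyond $mn/P$ for $P\le m$.

## II. Foundation and Previous Work

### A. Preliminaries

Throughout, $m\ge n\ge8$. A *smooth algorithm* gives each entry of $A$ to one or more processors and then executes a finite list of steps. In step $t$, one processor computes a real word $w_t=\mu_t(v_t)$, where $v_t$ lists its input entries and the words it has received. It then sends or outputs $w_t$.

We require that, on some nonempty open set $\mathcal O$ of full-rank matrices, the outputs include the entries of an R-factor of $A$. We also require each $\mu_t$ to be twice continuously differentiable near the arguments that occur. The functions $\mu_t$ are otherwise arbitrary, as is the number of rounds.

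The model includes every exact finite program built from arithmetic, square roots and comparisons, since such a program follows a single smooth branch on some open set. Householder, Givens, Gram–Schmidt and Cholesky-based methods all qualify, with any exact matrix multiplication algorithm and any amount of recomputation.

The *volume* of a processor is the number of words that it starts with, receives, sends or outputs. The bandwidth cost $W$ is the largest volume. Our lower bounds use only $R$, while our algorithms also return $Q$. We do not bound latency or the length of the critical path.

### B. Processor Grids and Collective Communication

In an Allreduce of one word, each processor contributes a smooth function of its data and all processors receive the sum. An algorithm has *$G$ free words* if it may perform $G$ such operations without charge. The ordinary model has $G=0$. With $G=n^2$, the 1D CholeskyQR algorithm [2] has $W=O(mn/P)$ for all $P\le m$.

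On a mesh or torus of fixed dimension $d$, we take $G=0$ and measure the *link load*, which is the largest total number of words crossing one link. We use the following routing fact.

> In a $d$-dimensional mesh of side $a$, any exchange in which each processor sends and receives at most $L$ words can be routed with link load $O(La)$.

Indeed, the exchange splits into $L$ partial permutations. Each permutation is a product of $2d-1$ permutations that move words along only one dimension [12].

### C. Matrix Multiplication

Let $\langle a,b,b\rangle$ denote the tensor of the map $(U,V)\mapsto U^TV$ on $a\times b$ matrices. The same tensor describes the product of an $a\times b$ and a $b\times b$ matrix. Dimensions multiply under tensor products.

A *restriction* of a bilinear map is its composition with linear maps on the two inputs and the output. A *degeneration* is a limit of restrictions. We write $S\preceq T$ if $S$ is a degeneration of $T$, and $N\cdot T$ for the direct sum of $N$ copies of $T$. The *asymptotic rank* over $\mathbb C$ is
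$$\tilde R(T)=\lim_{j\to\infty}\operatorname{rank}(T^{\otimes j})^{1/j}.$$
Degeneration is transitive, is preserved by direct sums and tensor products, and does not increase $\tilde R$ [13], [14].

Let $\omega(a,b)$ be the exponent of $\langle n^a,n^b,n^b\rangle$, and let $\omega=\omega(1,1)$. This function is continuous and nondecreasing [15]. For integer dimensions, $\tilde R(\langle n^a,n^b,n^b\rangle)=n^{\omega(a,b)}$. Both of the matrix products above have real bilinear algorithms with $n^{\omega(a,b)+o(1)}$ operations, additions included, and these algorithms remain valid on matrix blocks.

OpenAI proved that $\omega\le9/4$ [16]. Uznański [17] and Amanov, van den Berg and Zuiddam [18] extended this to
$$\omega(a,b)\le a+b+\frac{b^2}{4a}=\Big(\sqrt a+\frac{b}{2\sqrt a}\Big)^2,\qquad 0\le b\le a,\quad a>0. \tag{1}$$

**Hypothesis (H).** Equality holds in (1).

Matching lower bounds have been announced for square products [19] and rectangular products [20]. We know these two preprints only through their citation in [21], [22] and have not checked them. We therefore mark every use of (H).

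### D. Cholesky Factorization

The recursive routine CholInv of [1] returns a Cholesky factor and its inverse. It makes two recursive calls and performs four matrix products, all of half the dimension. On a matrix of $s\times s$ blocks, it takes $s^{\omega+o(1)}$ block operations.

### E. Lower Bound Techniques

Extracting a bilinear algorithm from the second-order part of a computation goes back to Strassen [23]. He also bounded the asymptotic rank of an arbitrary tensor by embedding it in matrix multiplication [14]. Reusing a fixed tensor at every level of a recursion is familiar from Schönhage's work [24]. We apply these ideas to whole processors instead of single operations.

Abelson [9] bounded two-party communication by the rank of a mixed Hessian. Chu and Schnitger [10] proved bit lower bounds for exact problems on square matrices, including QR, under even partitions. Section IV needs small parts of a rectangular matrix and approximate answers. The passage from such cut bounds to link loads follows Ballard et al. [25].

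## III. QR on a Fully Connected Network

### A. Lower Bound

Say that a bilinear map has *width* $w$ if it depends on each argument through at most $w$ linear forms. Such a map is a linear function of the outer product of two vectors of length $w$. It is therefore a restriction of $\langle1,w,w\rangle$.

**Lemma 1.** *Let $f$ be the vector of outputs of a smooth algorithm and let $A\in\mathcal O$. Then $D^2f(A)=\sum_pT_p$, with one bilinear map $T_p$ for each processor. The map $T_p$ depends on each argument only through the differentials of the input entries of $p$, the words received by $p$, and the free words.*

*Proof.* Treat each contribution to an Allreduce as a step of its processor, and treat the summation as a separate linear step. For directions $E,F$, the chain rule gives
$$D^2w_t[E,F]=D^2\mu_t\big[Dv_t[E],Dv_t[F]\big]+\sum_{t'<t}\frac{\partial\mu_t}{\partial w_{t'}}\,D^2w_{t'}[E,F].$$
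This is a unit triangular system whose coefficients do not depend on $E,F$. Solving it yields
$$D^2f[E,F]=\sum_tc_t\,D^2\mu_t\big[Dv_t[E],Dv_t[F]\big]$$
for fixed vectors $c_t$. Linear steps contribute zero. Let $T_p$ collect the steps of processor $p$. ∎

**Theorem 1.** *Suppose that a smooth algorithm on $P$ processors uses $G\le mn/128$ free words. Suppose also that, apart from these, no processor starts with and receives more than $W$ words in total. If $s=\lfloor n/(16W)\rfloor\ge1$, then*
$$\tilde R\big(\langle\lceil m/4\rceil,s,s\rangle\big)\le P .$$

*Proof.* Put $h=\lfloor n/4\rfloor\ge n/8$, $m_0=m-2h\ge m/2$ and $m'=\lceil m/4\rceil$. Fix $A\in\mathcal O$.

*Step 1: the second derivative of $R$ contains a matrix product.* Let $A_1$ consist of the first $2h$ columns of $A$, and let $R_1$ be the leading $2h\times2h$ block of $R$. The identity $R_1^TR_1=A_1^TA_1$ holds throughout $\mathcal O$. Let the $m_0$ columns of $Q_\perp$ be an orthonormal basis for the orthogonal complement of the range of $A_1$. For $U,V\in\mathbb R^{m_0\times h}$, define the directions
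$$E=[\,Q_\perp U,\ 0,\ 0\,],\qquad F=[\,0,\ Q_\perp V,\ 0\,],$$
with column blocks of widths $h,h,n-2h$.

The first derivative of $A_1^TA_1$ vanishes in both directions. The corresponding derivative $\dot R_1$ therefore makes $\dot R_1R_1^{-1}$ both skew-symmetric and upper-triangular, so $\dot R_1=0$. With $\ddot R_1=D^2R_1[E,F]$, differentiating twice gives
$$R_1^T\ddot R_1+\ddot R_1^TR_1=\begin{bmatrix}0&U^TV\\V^TU&0\end{bmatrix}.$$
Thus $U^TV$ is a fixed linear function of $D^2R[E,F]$.

Let $\mathcal U$ be the space of matrices $U$ for which every free word has zero derivative along $E$. Define $\mathcal V$ in the same way using $F$. Both have codimension at most $G$. By Lemma 1, the map $(U,V)\mapsto U^TV$ on $\mathcal U\times\mathcal V$ is a sum of $P$ maps of width $W$.

*Step 2: recovering a full matrix product.* For a row index $a$, let $\mathcal U_a\subseteq\mathbb R^{1\times h}$ consist of the $a$th rows of those $U\in\mathcal U$ that vanish in all earlier rows. Let $\mathcal V_a$ consist of the $a$th rows of those $V\in\mathcal V$ that vanish in all later rows. Then $\sum_a\dim\mathcal U_a=\dim\mathcal U$, and likewise for $\mathcal V$.

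Call $a$ *good* if $\mathcal U_a$ and $\mathcal V_a$ both have dimension at least $h/2$. At most $4G/h\le m/4$ indices are not good, so we can select $m'$ good indices. A generic $h\times h$ matrix $B$ satisfies
$$\mathcal U_a+\mathcal U_aB=\mathcal V_a+\mathcal V_aB=\mathbb R^{1\times h}$$
for all of them.

Consider the bilinear map
$$\big((U_1,U_2),(V_1,V_2)\big)\mapsto(U_1+U_2B)^T(V_1+V_2B)$$
on $\mathcal U^2\times\mathcal V^2$. Expanding it and collecting the four terms of each processor expresses it as a sum of $P$ maps of width $2W$. It is thus a restriction of $P\cdot C$, where $C=\langle1,2W,2W\rangle$.

For each selected $a$, choose a linear map that takes a row $x_a$ to a pair $(U_1,U_2)$ such that $U_1+U_2B$ has $a$th row $x_a$ and vanishes in earlier rows. Do the same for rows $y_a$ and pairs $(V_1,V_2)$, with later rows vanishing. Summing these substitutions over $a$ gives the restriction
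$$\sum_ax_a^Ty_a+\sum_{a<b}\Phi_{ab}(x_a,y_b)$$
for some bilinear maps $\Phi_{ab}$. Terms with $a>b$ vanish because their row supports are disjoint. Replace $x_a$ by $t^{-a}x_a$ and $y_b$ by $t^by_b$, and let $t\to0$. Only the first sum remains, so
$$\langle m',h,h\rangle\preceq P\cdot C. \tag{2}$$

*Step 3: removing the cost of local computation.* Let $S=\langle m',s,s\rangle$. Since $2Ws\le n/8\le h$, (2) implies $S\otimes C\preceq P\cdot C$. The tensor $C$ occurs on both sides, so the relation can be iterated:
$$S^{\otimes(j+1)}\otimes C\preceq P\cdot(S^{\otimes j}\otimes C)\preceq\cdots\preceq P^{j+1}\cdot C .$$
Now $S^{\otimes j}$ is a restriction of $S^{\otimes j}\otimes C$, and $C$ has rank $4W^2$. Hence $\tilde R(S)^j\le4W^2P^j$. Taking $j$th roots and letting $j\to\infty$ proves the theorem. ∎

**Corollary 1.** *Assume (H). Every smooth algorithm with $P\ge m$ processors and at most $mn/128$ free words has*
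$$W\ge\frac{mn}{512\,P}\exp\Big(\big(\sqrt{\ln P}-\sqrt{\ln m}\big)^2\Big).$$

*Proof.* The right side equals $(n/512)\exp(2\ln m-2\sqrt{\ln m\ln P})$, which is at most $n/512$. We may therefore assume $s\ge1$. Since $s\le m'$, Theorem 1 and (H) give
$$\sqrt{\ln m'}+\frac{\ln s}{2\sqrt{\ln m'}}\le\sqrt{\ln P}.$$
Using $m/4\le m'\le m$, we obtain $\ln s\le2\sqrt{\ln m\ln P}-2\ln m+\ln16$. The claim follows from $W\ge n/(32s)$. ∎

A weaker assumption already gives a polynomial bound. Multiplying the three cyclic rotations of $\langle m',s,s\rangle$ shows that its asymptotic rank is at least $(m's^2)^{\omega/3}$. For $m=n$ and $P=n^2$, Theorem 1 therefore gives $W=\Omega(n^{3/2-3/\omega})$. This exponent is positive whenever $\omega>2$.

There is also a bound in terms of memory. Suppose that each processor has $M$ registers. An operation reads, sends, receives or outputs one word, or stores a smooth function of the registers.

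**Corollary 2.** *If $G=0$ and $s=\lfloor n/(32M)\rfloor\ge1$, then the sum $V$ of the volumes of all processors satisfies*
$$V\ge\tfrac13M\,\tilde R\big(\langle\lceil m/4\rceil,s,s\rangle\big).$$
*Under (H), $V=\Omega\big(mn\,e^{\ln^2s/(4\ln m)}\big)$.*

*Proof.* As in [26], cut the execution of each processor of volume $v\ge M$ into $\lceil v/M\rceil\le2v/M$ segments of volume at most $M$. Regard each segment as a new processor that receives the registers of its predecessor. Merge the remaining processors into groups of volume below $2M$, all but one of volume at least $M$.

Since $V\ge n>M$, this leaves at most $2V/M+1\le3V/M$ processors. Each starts with and receives at most $2M$ words, so Theorem 1 applies. ∎

Corollary 2 covers a sequential machine with a cache of size $M$, because slow memory can be represented by processors that store and forward words.

### B. Seg-CQR

To match Theorem 1, we apply fast matrix multiplication to short segments of the rows of $A$. We schedule the operations as follows.

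**Lemma 2.** *Consider a straight-line program with $N$ operations, counting inputs and outputs. Suppose that each operation has at most two operands and each value occupies at most $L$ words. Then the program can be executed with $W=O(L(1+N/P))$.*

*Proof.* Insert at most $2N$ copy operations so that each value is used at most twice. Deal the operations evenly to the processors. Each operation receives at most $2L$ words and sends at most $2L$ words. ∎

---

**Algorithm 1** $[Q,R]\gets$ **Seg-CQR**$(A,b)$

**Require:** $A$ has full rank and is viewed as an $m\times s$ array of $1\times b$ segments, where $s=\lceil n/b\rceil$ and missing entries are zero. Bilinear algorithms for the two products described by $\langle m,s,s\rangle$ take at most $N$ operations.

1. Form the linear combinations $u_t,v_t$ of segments used by the algorithm for $A^TA$.
2. On each processor $p$, compute $u_t^Tv_t$ for its indices $t$, and add their contributions to $A^TA$ into a local matrix $Z_p$.
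3. $Z\gets$ **Allreduce**$(Z_p)$.
4. On each processor, $R^T,R^{-T}\gets$ **CholInv**$(Z)$.
5. Form the linear combinations of segments used by the algorithm for $AR^{-1}$. Multiply each by the required combination of $b\times b$ blocks of $R^{-1}$, computed locally.
6. Combine the resulting segments into $Q$.

**Ensure:** $A=QR$ and $Q^TQ=I$.

---

**TABLE II.** Per-line costs of Algorithm 1.

| # | Cost |
|---|---|
| 1, 5, 6 | $O(b(1+N/P))$ words, by Lemma 2 |
| 2, 4 | no communication |
| 3 | $n^2$ free words |

**Theorem 2.** *Fix $k>1$ and $k\le\pi\le k+1$, and let $m=\lceil n^k\rceil$ and $P=\lceil n^\pi\rceil$. Let $\theta$ be the largest number in $[0,1]$ with $\omega(k,\theta)\le\pi$. The least bandwidth cost of a smooth QR algorithm with $n^2$ free words is*
$$W=n^{1-\theta+o(1)} .$$
*Under (H), this equals $(mn/P)\,n^{(\sqrt\pi-\sqrt k)^2+o(1)}$.*

*Proof.* The number $\theta$ exists because $\omega(k,0)=k$ and $\omega(k,\cdot)$ is continuous. Run Algorithm 1 with $b=\lceil n^{1-\theta}\rceil$. Then $N\le n^{\pi+o(1)}$, and Table II gives the upper bound. Sharing the output of $R$ evenly adds $O(1+n^2/P)$ words, which is within this bound because $bN\ge mn$.

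For large $n$ we have $n^2\le mn/128$. Suppose that $W\le n^{1-\theta-\epsilon}$ for some $\epsilon>0$ and infinitely many $n$. Then $\theta+\epsilon\le1$, and Theorem 1 gives $\omega(k-o(1),\theta+\epsilon-o(1))\le\pi+o(1)$. By continuity, this contradicts the choice of $\theta$.

Under (H), $\theta=2\sqrt k(\sqrt\pi-\sqrt k)$, and $1-\theta=(k+1-\pi)+(\sqrt\pi-\sqrt k)^2$. ∎

### C. Charging for All Communication

Theorem 1 and Corollary 1 apply in particular when $G=0$. For an upper bound in this case, we use square blocks, as in [6], [7].

**Proposition 1.** *Fix $k\ge1$ and $k\le\pi\le k+1$, with $m$ and $P$ as in Theorem 2. There is a smooth QR algorithm with no free words and*
$$W\le\frac{mn}{P}\,n^{(2\sqrt\pi-\sqrt{\pi+3k-3})^2/9+o(1)} .$$

*Proof.* Use square blocks of dimension $\lceil n^{1-b}\rceil$ for some $b\in[0,1]$, and put $a=k-1+b$. The two products and CholInv take $n^{\omega(a,b)+o(1)}$ block operations.

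The quantity $a+b+b^2/(4a)$ increases from $k-1$ to more than $k+1$ as $b$ goes from $0$ to $1$. Choose $b$ so that it equals $\pi$. By (1) and Lemma 2, $W\le n^{2-2b+o(1)}$. The exponent exceeds that of $mn/P$ by
$$\pi-a-b=\frac{b^2}{4a}=(\sqrt\pi-\sqrt a)^2 .$$
Our choice of $b$ means that $3a-k+1=2\sqrt{a\pi}$. Hence $\sqrt a=(\sqrt\pi+\sqrt{\pi+3k-3})/3$, which gives the stated bound. ∎

## IV. QR on a Torus

Nothing in this section uses (H). Each input entry is now given to exactly one processor.

### A. Communication Across a Cut

We study the function
$$f(A)=\sum_i\ln|R_{ii}|=\tfrac12\ln\det(A^TA).$$
Write $\Gamma=(A^TA)^{-1}$ and $A^+=\Gamma A^T$. Then $Df[E]=\operatorname{tr}(A^+E)$, and
$$D^2f[E,F]=\operatorname{tr}\big(\Gamma F^T(I-AA^+)E\big)-\operatorname{tr}(A^+FA^+E). \tag{3}$$
In terms of entries,
$$\frac{\partial^2f}{\partial A_{ai}\,\partial A_{bj}}=(I-AA^+)_{ab}\,\Gamma_{ij}-A^+_{ib}A^+_{ja}. \tag{4}$$

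**Lemma 3.** *Let $S$ be a nonempty set of at most $mn/2$ positions, and let $\ell=\lceil\min(|S|,n^2)/132\rceil$. There exist a matrix $A_0$ with singular values in $[\sqrt{2/3},\sqrt2]$, $\ell$ positions in $S$, and $\ell$ positions outside $S$, such that the corresponding block of $D^2f(A_0)$ is $\lambda I$ with $\lambda\in\{-1,\tfrac12\}$.*

*Proof.* Let $S_a$ be the set of columns $i$ with $(a,i)\in S$. Call row $a$ *heavy* if $|S_a|>3n/4$ and *light* otherwise. At least $m/3$ rows are light.

Choose a set $T$ of $n$ rows that contains at least $n/3$ light rows, and contains either all heavy rows or at least $\lfloor n/2\rfloor$ of them. Let $s_1$ count the positions of $S$ in rows of $T$, and let $s_2$ count those in light rows outside $T$. Either $s_1+s_2=|S|$, or $s_1\ge\lfloor n/2\rfloor\cdot3n/4\ge n^2/3$. In both cases,
$$\max(s_1/40,\ s_2/4)\ge(s_1+s_2)/44\ge\min(|S|,n^2)/132 .$$
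We give one construction for each term of the maximum.

First, take a uniformly random bijection $\sigma:T\to\{1,\dots,n\}$. Let row $a\in T$ of $A_0$ be $e_{\sigma(a)}^T$, and let the other rows be zero. For $a,b\in T$, expression (4) equals $-1$ if $i=\sigma(b)$ and $j=\sigma(a)$, and is zero otherwise. We thus obtain a block $-I$ indexed by the ordered pairs $(a,b)$ with $\sigma(b)\in S_a$ and $\sigma(a)\notin S_b$. For light $b\ne a$, this event has probability at least
$$\frac{|S_a|(n/4-1)}{n(n-1)}\ge\frac{|S_a|}{8n}.$$
Each $a$ has at least $n/3-1\ge n/5$ such partners, so the expected dimension of the block is at least $s_1/40$.

Second, take a uniformly random matching with $\lfloor n/2\rfloor$ edges on the columns, and let $J$ be its adjacency matrix. Let $A_0$ equal $(I+J/2)^{-1/2}$ on the rows of $T$ and zero elsewhere. For $a,b\notin T$, expression (4) equals $(I+J/2)_{ij}$ if $a=b$, and is zero otherwise. We obtain a block $I/2$ indexed by the triples $(a,i,j)$ in which $a\notin T$ and $i\in S_a$ is matched to $j\notin S_a$. Two given columns are matched with probability at least $1/n$, so the expected dimension is at least $s_2/4$. ∎

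For finite precision we use a second model. An *$\varepsilon$-accurate algorithm* may be randomized and may perform arbitrary local computation on bits. Its input has floating-point entries with unit roundoff at most $\varepsilon$. Whenever the singular values of $A$ lie in $[1/2,2]$, designated processors must output all $|R_{ii}|$ to relative error $\varepsilon$, with probability at least $2/3$. We count the bits crossing a cut in the worst case, as in two-party communication complexity.

**Theorem 3.** *Suppose that a set of processors holds exactly the positions $S$, with $S$ and $\ell$ as in Lemma 3. There are absolute constants $c_0,c_1>0$ for which the following hold.*

*(a) In every smooth algorithm, this set exchanges at least $\ell$ words with the other processors.*

*(b) In every $\varepsilon$-accurate algorithm with $\varepsilon\le c_0n^{-20}$, it exchanges at least $(\ell/36-c_1)\log_2(1/\varepsilon)$ bits.*

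*Proof.* Merge the processors on each side of the cut into one.

(a) The determinant of the block in Lemma 3 is a rational function of $A$ that is nonzero at $A_0$. It is therefore nonzero at some point of $\mathcal O$. Apply Lemma 1 at this point to the outputs $\ln|R_{ii}|$ and sum over $i$. This gives $D^2f=T_1+T_2$, where side 1 holds $S$.

Let $E$ be supported on $S$ and $F$ on its complement. Then $T_1(E,F)$ depends on $F$ only through the words that side 1 receives. Similarly, $T_2(E,F)$ depends on $E$ only through the words that side 2 receives. The rank of the mixed block is thus at most the number of words exchanged.

(b) Let $\rho=(n\varepsilon)^{1/3}$, and let $z$ be a prime between $\varepsilon^{-1/18}$ and $2\varepsilon^{-1/18}$. Give the two sides vectors $x,y\in\{0,\dots,z-1\}^\ell$. They add $\rho x$ and $\rho y$ to their selected positions of $A_0$. Write $f(x,y)$ for the resulting value of $f$.

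Differentiating (3) shows that $|D^3f[E,E,E]|=O(\|E\|_F^3)$, with an absolute constant, when the singular values lie in $[1/2,2]$. Our perturbation has Frobenius norm at most $\rho z\sqrt{2\ell}$. The cube of this quantity is
$$O(\rho^2n^{10/3}\varepsilon^{1/6})=O(c_0^{1/6}\rho^2).$$
For small $c_0$, the singular values stay in the required interval, and Taylor's theorem gives
$$f(x,y)-f(x,0)-f(0,y)+f(0,0)=\lambda\rho^2\,x^Ty+O(c_0^{1/6}\rho^2).$$

The sides round their entries and run the algorithm. Rounding and output errors change the value of $f$ by $O(n\varepsilon)=O(\rho^3)$. Side 1 then sends the sum of the logarithms of its outputs, minus $f(x,0)$, to absolute accuracy $\varepsilon$. On a successful run this number is $O(n)$, so $O(\log(1/\varepsilon))$ bits suffice. For small $c_0$, side 2 can now determine the integer $x^Ty$. It announces the value modulo $z$.

We finish with the standard discrepancy argument [27]. Fix the random choices so that the announced value $g(x,y)$ is correct on at least two thirds of the pairs. With $\zeta=e^{2\pi i/z}$, the average of $\zeta^{x^Ty-g(x,y)}$ has modulus at least $1/3$. A protocol with $t$ bits partitions the pairs into at most $2^t$ rectangles on which $g$ is constant. The matrix $(\zeta^{x^Ty})$ has spectral norm $z^{\ell/2}$, so each rectangle contributes at most $z^{-\ell/2}$ to the average. Hence
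$$t\ge\tfrac{\ell}{2}\log_2z-2\ge\tfrac{\ell}{36}\log_2(1/\varepsilon)-2 .$$
Subtracting the bits that we added proves (b). ∎

**Theorem 4.** *Fix $d\ge2$. Consider a $d$-dimensional mesh or torus with $P=p^d$ processors, where $p\ge2$ is a power of two and $1\le q\le n^2$. Suppose that no processor holds more than $2mn/P$ input entries. Then every smooth algorithm has link load*
$$\Omega\big(n^2/q^{1-1/d}\big).$$
*For large $n$, the same holds for $\varepsilon$-accurate algorithms with $\varepsilon\le c_0n^{-20}$, in words of $\log_2(1/\varepsilon)$ bits.*

*Proof.* Let $a$ be the largest power of two with $a\le\min(q^{1/d},p/2)$. Since $q\le P$, we have $a\ge q^{1/d}/2$. Partition the network into subcubes of side $a$. There are at least four, so each holds at most $mn/2$ entries. One of them holds at least the average number, $a^dmn/P\ge n^2/2^d$.

By Theorem 3, this subcube exchanges $\Omega(n^2)$ words with the rest of the network. At most $2da^{d-1}$ links leave it. ∎

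For $d=3$ the bound is $(mn^2/P)^{2/3}$.

### B. Mesh-CQR

We keep the organization of CA-CQR2 into subcubes that each handle a block of rows. Within a subcube we use a recursive matrix product that combines parallel and sequential subproblems, as in [7]. Fast matrix multiplication on meshes has also been studied by Stout [28].

---

**Algorithm 2** $[Q,R]\gets$ **Mesh-CQR**$(A)$

**Require:** $A$ has full rank, and $a$ is the largest power of two with $a^d\le q$. The rows of $A$ are divided evenly among subcubes of side $a$. Subcube $j$ holds a block $A_j$ of at most $n$ rows, spread evenly over its processors.

1. On each subcube, $Z_j\gets A_j^TA_j$.
2. $Z\gets$ **Allreduce**$(Z_j)$ across the subcubes.
3. On each subcube, $R^T,R^{-T}\gets$ **CholInv**$(Z)$.
4. On each subcube, $Q_j\gets A_jR^{-1}$.

**Ensure:** $A=QR$ and $Q^TQ=I$.

---

**Theorem 5.** *Consider the network of Theorem 4 and suppose that $\omega<2+2/(d-1)$. There is a constant $C_d$ such that, for $n\ge(2q)^{C_d}$, Algorithm 2 can be executed with link load $O(n^2/q^{1-1/d})$. If $\omega<2+2/d$, it also needs only $O(mn/P)$ words of memory per processor.*

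Since $\omega\le9/4$, the first condition holds for $d\le8$ and the second for $d\le7$. For $d=3$, the older bound $\omega<2.38$ [29] suffices for both.

*Proof.* Pad the blocks with zeros, and $Z$ with an identity block, so that their dimensions are a common power of two. For large $C_d$, all the divisions below are then exact.

*Matrix products.* Take $\omega_0$ slightly above $\omega$ and a large power of two $s$. Fix a bilinear algorithm for $s\times s$ matrices with $r\le s^{\omega_0}$ products. Let $c$ be the least power of two with $c\ge4r/s^2$, so that $4\le c\le8s^{\omega_0-2}$. Under the first hypothesis we can arrange that
$$\lceil r/c^d\rceil\,c^{d-1}\le r/c+c^{d-1}\le s^2/2 . \tag{5}$$
Under the second we can also arrange that $c^d\le s^2/2$. The numbers $s,r,c$ are constants.

To multiply $\nu\times\nu$ matrices on a cube of side $a\ge c$, split them into $s^2$ blocks and place corresponding entries of all blocks on the same processor. Form the $r$ pairs of linear combinations locally. Deal these pairs to the $c^d$ subcubes of side $a/c$, each of which computes its products recursively, one after another. Then return the results and combine them. If $a<c$, compute the product on one processor.

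In each redistribution, a processor sends and receives $O(\nu^2/a^d)$ words. By the routing fact, the link load $L$ and the memory $M$ satisfy
$$L(\nu,a)\le\lceil r/c^d\rceil\,L(\nu/s,a/c)+O(\nu^2/a^{d-1}),$$
$$M(\nu,a)\le M(\nu/s,a/c)+O(\nu^2/a^d).$$
By (5), the contributions to $L$ at least halve from one level to the next, so $L=O(\nu^2/a^{d-1})$. If $c^d\le s^2/2$, the same reasoning gives $M=O(\nu^2/a^d)$. This covers lines 1 and 4.

*Line 2.* For each dimension in turn, pass a running sum along every line of subcubes and pass the total back. Each processor communicates with its counterpart $a$ hops away. A link lies on $O(a)$ such routes, each carrying $O(n^2/a^d)$ words.

*Line 3.* Run the CholInv recursion on the whole subcube down to dimension $\Theta(n/a^d)$, and solve the base cases on one processor. The products and redistributions have total link load
$$O\Big(\sum_{i\ge0}2^i\,\frac{(n/2^i)^2}{a^{d-1}}\Big)=O(n^2/a^{d-1}).$$
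The $a^d$ base cases add $O(n^2/a^d)$. The storage needed along a branch of the recursion decreases geometrically.

Finally, $a^d=\Theta(q)$ and $n^2/q=mn/P$. ∎

## V. Evaluation

Our algorithms rely on asymptotically fast matrix multiplication, and we have not implemented them. We instead compare the bounds for the ordinary fully connected model. Table III lists the exponent $e$ in $W=(mn/P)\,n^{e+o(1)}$.

**TABLE III.** Communication overhead for $m=n^k$, with no free words.

| $P$ | $k$ | lower bound under (H) | Proposition 1 | 3D cost $(mn^2/P)^{2/3}$ |
|---|---|---|---|---|
| $mn$ | 1 | 0.1716 | 0.2222 | 0.6667 |
| $mn$ | 2 | 0.1010 | 0.1144 | 0.6667 |
| $mn$ | 4 | 0.0557 | 0.0593 | 0.6667 |
| $mn$ | 8 | 0.0294 | 0.0304 | 0.6667 |
| $m\sqrt n$ | 1 | 0.0505 | 0.1667 | 0.5000 |
| $m\sqrt n$ | 4 | 0.0147 | 0.0359 | 0.5000 |

For $P=mn$, the lower and upper exponents are both $(1+o(1))/(4k)$ as $k\to\infty$. Their ratio worsens as $P$ approaches $m$.

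Theorem 2 explains this behavior. The lower bound is exact when the Gram matrix reduction is free, and in that model the overhead disappears once each processor can hold a full row. A stronger lower bound for $k>1$ must therefore charge for the communication associated with the $n\times n$ matrices as well.

## VI. Conclusion

We have proved communication lower bounds for rectangular QR factorization that do not prescribe the arithmetic. For smooth exact algorithms with a free Gram matrix reduction, the bandwidth exponent is determined by the exponents of rectangular matrix multiplication, and CholeskyQR attains it. Under (H), a polynomial overhead is unavoidable for every polynomial aspect ratio once $P\ge mn^\epsilon$. For balanced, unreplicated inputs and sufficiently large $n$, the optimal link load on tori of dimensions two through eight is $\Theta(n^2/q^{1-1/d})$.

The main remaining question concerns the ordinary fully connected model with $P\le m$. For square matrices, fast multiplication gives $W\le n^{2+o(1)}/P^{8/9}$. We do not know whether unlimited local computation can improve on this.

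## References

[1] E. Hutter and E. Solomonik, "Communication-avoiding CholeskyQR2 for rectangular matrices," arXiv:1710.08471.

[2] T. Fukaya, Y. Nakatsukasa, Y. Yanagisawa, and Y. Yamamoto, "CholeskyQR2: a simple and communication-avoiding algorithm for computing a tall-skinny QR factorization on a large-scale parallel system," *ScalA*, 2014.

[3] D. Irony, S. Toledo, and A. Tiskin, "Communication lower bounds for distributed-memory matrix multiplication," *J. Parallel Distrib. Comput.*, 2004.

[4] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, "Minimizing communication in numerical linear algebra," *SIAM J. Matrix Anal. Appl.*, 2011.

[5] G. Ballard, J. Demmel, L. Grigori, M. Jacquelin, and N. Knight, "A 3D parallel algorithm for QR decomposition," arXiv:1805.05278.

[6] W. F. McColl and A. Tiskin, "Memory-efficient matrix multiplication in the BSP model," *Algorithmica*, 1999.

[7] G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, and O. Schwartz, "Communication-optimal parallel algorithm for Strassen's matrix multiplication," *SPAA*, 2012.

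[8] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, "Graph expansion and communication costs of fast matrix multiplication," *J. ACM*, 2012.

[9] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, 1980.

[10] J. I. Chu and G. Schnitger, "The communication complexity of several problems in matrix computation," *J. Complexity*, 1991.

[11] C. Gupta, J. Suomela, and H. Vahidi, "Rectangular matrix multiplication in the low-bandwidth model," arXiv:2606.04652.

[12] F. Annexstein and M. Baumslag, "A unified approach to off-line permutation routing on parallel networks," *SPAA*, 1990.

[13] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[14] V. Strassen, "The asymptotic spectrum of tensors," *J. Reine Angew. Math.*, 1988.

[15] G. Lotti and F. Romani, "On the asymptotic complexity of rectangular matrix multiplication," *Theoret. Comput. Sci.*, 1983.

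[16] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, October 2, 2026.

[17] P. Uznański, "Rectangular matrix multiplication from polynomial products," arXiv:2610.10494.

[18] A. Amanov, M. van den Berg, and J. Zuiddam, "Multiplying matrices via polynomials: exposition and barriers," arXiv:2610.30054.

[19] OpenAI, "The matrix multiplication exponent is nine fourths," preprint, November 24, 2026.

[20] "The exponents for rectangular matrix multiplication are also tight," preprint, 2026, as cited in [21].

[21] "Optimal bilinear complexity for thin rectangular matrix multiplication," arXiv:2612.07975.

[22] "Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations," arXiv:2612.27091.

[23] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.*, 1973.

[24] A. Schönhage, "Partial and total matrix multiplication," *SIAM J. Comput.*, 1981.

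[25] G. Ballard, J. Demmel, A. Gearhart, B. Lipshitz, Y. Oltchik, O. Schwartz, and S. Toledo, "Network topologies and inevitable contention," *COMHPC*, 2016.

[26] J.-W. Hong and H. T. Kung, "I/O complexity: the red-blue pebble game," *STOC*, 1981.

[27] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, 1988.

[28] Q. F. Stout, "Fine-grained computation in 3-space: matrix multiplication and graph problems," preprint, 2024.

[29] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symbolic Comput.*, 1990.
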